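# Nearly Instance-Optimal No-Substitution $k$-means Clustering with Low Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In no-substitution $k$-means clustering, points arrive in arbitrary order and each must be irrevocably accepted or rejected as a center. Bhattacharjee and Imola (2021) gave a 9-approximation with $\tilde O(k)$ auxiliary memory and $O(k\log k\log^2 n\cdot \mathrm{Lower}_{9,k}(X))$ centers, where $\mathrm{Lower}_{\alpha,k}(X)$ is a lower bound that depends on the dataset $X$. We strengthen this in two ways.

First, we remove all dependence on $n$ from the gap between upper and lower bounds. We give an $O(\alpha)$-approximation that, on *every* dataset, takes at most $O(\log k)$ times as many centers as *any* $\alpha$-approximation must take on the worst ordering of that dataset. Second, we give a $(2+\varepsilon)$-approximation with $\tilde O(k)$ auxiliary memory and $O_\varepsilon(\log n\cdot\mathrm{Lower}_{9,k}(X))$ centers. In this second result, neither the factor 2 nor the factor $\log n$ can be improved.

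**Keywords:** $k$-means; no-substitution clustering; instance optimality; online algorithms.

## 1. Introduction

A no-substitution algorithm reads a stream of unknown length and decides, as each point arrives, whether it becomes a center. It must keep the $k$-means cost within a factor $\alpha$ of the optimum while taking few centers. Some datasets force it to take every point, so useful guarantees must depend on the data.

The known guarantees that avoid the aspect ratio are stated through the longest sequence of data points that spreads out rapidly (Bhattacharjee and Moshkovitz, 2020; Bhattacharjee and Imola, 2021). Such a parameter sees distances but not how many points lie in each region. As a result, two datasets of the same size and the same value of $\mathrm{Lower}_{\alpha,k}$ can need numbers of centers that differ by a factor of order $\log n$. No bound stated through that parameter and $n$ can be tight on both.

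We introduce a parameter $\mathrm{Forced}_{\alpha,k}(X)$ that accounts for mass as well as distance. It is a lower bound for all algorithms, and we match it on every dataset up to $O(\log k)$, losing a constant in the approximation factor. We also determine the best guarantee expressible through the older parameter.

### 1.1. Summary of Our Results

Throughout, $k\ge2$, the stream $X=(x_1,\dots,x_n)$ is fixed in advance, and $n$ is unknown to the algorithm. We write $S$ for the selected centers, $\mathcal L(X,S)$ for their cost and $\mathcal L_k(X)$ for the optimal cost. Proposition 4 shows that every $X$ has an ordering on which every $\alpha$-approximation algorithm has center complexity at least $\frac12\mathrm{Forced}_{\alpha,k}(X)$.

**Theorem 1** *For every $\alpha>1$ and every stream $X$, Algorithm 1 satisfies the following. Parts 1 and 2 hold together with probability at least $0.95$.*

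1. *(Approximation Factor) $\mathcal L(X,S)\le O(\alpha)\,\mathcal L_k(X)$.*
2. *(Center Complexity) $|S|\le O(\log k)\,\mathrm{Forced}_{\alpha,k}(X)$.*
3. *(Auxiliary Memory) It always stores $\tilde O(k)$ points and numbers, plus at most two numbers with each center.*

For fixed $k$, the number of centers is thus within a constant factor of that of every $\alpha$-approximation on its worst ordering of $X$. This includes algorithms that have unlimited memory and are designed for $X$.

**Theorem 2** *For every $\varepsilon\in(0,1]$, every $\alpha>1$ and every stream $X$, Algorithm 2, which does not depend on $\alpha$, satisfies the following. Parts 1 and 2 hold together with probability at least $0.95$.*

1. *(Approximation Factor) $\mathcal L(X,S)\le(2+\varepsilon)\mathcal L_k(X)$.*
2. *(Center Complexity) $|S|\le O_\varepsilon(\log(\alpha n))\,\mathrm{Lower}_{\alpha,k}(X)$.*
3. *(Auxiliary Memory) It always stores $O(k\log n)$ points and numbers.*

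With $\alpha=9$, Theorem 2 saves a factor $k\log k\log n$ over the main theorem of Bhattacharjee and Imola (2021) and lowers the approximation factor from 9 to $2+\varepsilon$. Together with Proposition 4 it gives, for fixed $\alpha>2$,
$$\mathrm{Lower}_{\alpha,k}(X)\le \mathrm{Forced}_{\alpha,k}(X)\le O(\log n)\,\mathrm{Lower}_{\alpha,k}(X).$$
Appendix A shows that both ends are attained, and that Theorem 2 fails for every approximation factor below 2.

| Algorithm | Approximation | Centers | Auxiliary memory |
|---|---|---|---|
| Bhattacharjee and Moshkovitz (2020) | $O(k^3)$ | $\tilde O(k^2\,\mathrm{Lower})$ | $O(n)$ |
| Bhattacharjee and Imola (2021) | $9$ | $O(k\log k\log^2n\cdot\mathrm{Lower}_{9,k})$ | $\tilde O(k)$ |
| Theorem 2 | $2+\varepsilon$ | $O_\varepsilon(\log n\cdot\mathrm{Lower}_{9,k})$ | $\tilde O(k)$ |
| Theorem 1 | $O(\alpha)$ | $O(\log k\cdot\mathrm{Forced}_{\alpha,k})$ | $\tilde O(k)$, and two numbers per center |

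Table 1: Guarantees that do not depend on the aspect ratio.

We do not know whether the factor $\log k$, or the constant lost in the approximation factor, can be removed from Theorem 1.

### 1.2. Related Work

**No-substitution setting.** The closest work is Bhattacharjee and Imola (2021). It combines distance-based sampling (Liberty et al., 2016) with sampling inversely to cluster size (Bhattacharjee and Moshkovitz, 2020), switching between them according to whether the data is well separated. Algorithm 2 uses the same two rules. It tests separation one cluster at a time, and scales the first rule by the number of clusters that fail the test. Random arrivals are studied by Hess and Sabato (2020) and Moshkovitz (2019).

**Instance optimality.** Comparing algorithms on the worst ordering of each input is the order-oblivious notion of Afshani et al. (2017). Buchbinder et al. (2025) give competitive bounds on center changes in dynamic clustering. There, centers can be added and removed at any time, and the ratio depends on the size and aspect ratio of the metric.

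**Online facility location.** Distance-based sampling is due to Meyerson (2001). Waiting until enough demand gathers in a ball that is small compared with its distance to the open facilities is the idea behind the algorithm of Fotakis (2008). Algorithm 1 adapts it.

**Streaming with limited memory.** Our background summary follows Charikar et al. (2003) and Braverman et al. (2011). The scores in Section 5.2 are related to online sensitivities, whose sum Cohen-Addad et al. (2023) bound in terms of the aspect ratio.

## 2. Preliminaries

Let $\mathcal L(A,C)=\sum_{x\in A}d(x,C)^2$, where $d$ is Euclidean distance and $d(x,\emptyset)=\infty$. Let $\mathcal L_k(A)$ be its minimum over $|C|\le k$, and let $\mathcal L(A)=\mathcal L_1(A)$. The function $\mathcal L_k$ is monotone under inclusion. If $A$ has mean $\mu$, then $\mathcal L(A,z)=\mathcal L(A)+|A|d(z,\mu)^2$. The triangle inequality gives
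$$|A|\,d(z,C)^2\le2\mathcal L(A,z)+2\mathcal L(A,C),\qquad \mathcal L(A,C)\le2\mathcal L(A,z)+2|A|\,d(z,C)^2.\tag{1}$$

An algorithm is an *$\alpha$-approximation* if on every stream $\mathcal L(X,S)\le\alpha\mathcal L_k(X)$ with probability at least $0.95$. Its *center complexity* on a stream is the least $s$ with $\Pr[|S|\le s]\ge0.95$.

**Additional Notation:** $X_t=(x_1,\dots,x_t)$. Subsets of $X$ are sets of stream positions, so locations may repeat. $B(y,r)$ is a closed ball.

**Lower Bounds:** Let $\mathrm{diam}_l(A)$ be the least $D$ such that $A$ splits into at most $l$ sets of diameter at most $D$. Then $\mathrm{Lower}_{\alpha,k}(X)$ is the length of the longest sequence $y_1,y_2,\dots$ in $X$ such that, for all $i\ge2$,
$$d(y_i,\{y_1,\dots,y_{i-1}\})>\sqrt{i\alpha}\;\mathrm{diam}_{k-1}(\{y_1,\dots,y_{i-1}\}).$$

**Definition 3** *A forcing sequence consists of disjoint nonempty sets $Y_1,\dots,Y_r\subseteq X$ and positive integers $m_1,\dots,m_r$ such that*
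$$\mathcal L(Y_{\le j},\,Y_{<j}\cup T)>\alpha\,\mathcal L_k(Y_{\le j})\quad\text{for all } j \text{ and all } T\subseteq Y_j \text{ with } |T|<m_j.$$
*Here $Y_{\le j}=\bigcup_{i\le j}Y_i$, and $Y_{<j}$ is defined likewise. $\mathrm{Forced}_{\alpha,k}(X)$ is the largest possible value of $\sum_jm_j$.*

**Proposition 4** *We have $\mathrm{Forced}_{\alpha,k}(X)\ge\mathrm{Lower}_{\alpha,k}(X)$. There is an ordering of $X$ on which every $\alpha$-approximation has center complexity at least $\frac12\mathrm{Forced}_{\alpha,k}(X)$.*

**Proof** See Appendix A. ∎

Both parameters are at least the minimum of $k$ and the number of distinct locations in $X$. We will also use a standard property of Meyerson's rule.

**Lemma 5** *Fix $q\ge1$ stream points in $B(c,r)$. Suppose each joins a growing set $F$ on arrival with conditional probability at least $\min(1,d(x,F)^2/f)$. After the last of them, $\Delta=\max(0,d(c,F)-r)$ satisfies $\mathbb E\Delta^2\le f/q$.*

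**Proof** If $\Delta^2>s$, then all $q$ points were rejected while at squared distance more than $s$ from $F$. This has probability at most $e^{-qs/f}$. Integrate over $s$. ∎

## 3. Algorithm Description

**The Summary** Both algorithms run the following routine in the background.

**Proposition 6** *There is a streaming algorithm that stores $O(k\log n)$ points and numbers and maintains the sizes, means and costs of a partition of $X_t$ into at most $k$ groups. The total cost $\sum_G\mathcal L(G)$ is zero whenever $\mathcal L_k(X_t)=0$. With probability at least $0.99$ it is at most $\beta\mathcal L_k(X_t)$ for all $t$, where $\beta$ is an absolute constant.*

**Proof** See Appendix B. ∎

Let $\Lambda_t$ be the largest total cost of the summary up to time $t$, so $\Lambda_t\ge\mathcal L_k(X_t)$. While $\Lambda_t=0$, both algorithms select each new location once. This takes at most $k$ centers, and at most $\mathrm{Lower}_{\alpha,k}(X)$.

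**Phases and Cells** The remaining time is divided into *phases*, using parameters $g\ge2$ and $H\ge1$. A phase starting at time $t_0$ has *cap* $\Theta=g\Lambda_{t_0}$. The next phase starts at the first $t$ with $\Lambda_t>\Theta$, so caps grow by a factor greater than $g$.

The *past* of the phase is $P=X_{t_0-1}$, and its *groups* are those of the summary at time $t_0-1$. For a group $G$ with size $n_G$ and mean $z_G$, put
$$R_G=\sqrt{H\Theta/n_G}.$$
Call $G$ *isolated* if all other means are farther than $6R_G$ from $z_G$. Its *cell* is then $B(z_G,R_G)$. The balls $B(z_G,3R_G)$ of isolated groups are disjoint. Let
$$\kappa=k-(\text{number of isolated groups}).$$
For each cell we maintain the size $W$, mean, and 1-means cost $Q$ of its *contents*. These consist of $G$ and the points of the phase that have fallen in the cell, including the current one.

**Markers and Tickets** Algorithm 1 keeps a set $F$ of *markers*, emptied at the start of each phase. Markers are not centers. A marker $y$ counts arrivals in a ball whose radius $\rho_y$ is much smaller than $d(y,S)$, and *fires* when the count is large.

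The point that causes a firing is selected, but the adversary can make it atypical. So the algorithm also opens a *ticket*, which selects one random point among the next arrivals nearby. Tickets remain open across phases.

> **Algorithm 1: LazyCluster.** Set $g=2k$, $H=2048$ and $\Gamma=c_0\sqrt\alpha$, for a large absolute constant $c_0\ge2000$. Process each $x_t$ in a phase as follows.
>
> 1. Decrease the countdown of each open ticket whose ball contains $x_t$. If one reaches zero, close it and select $x_t$.
> 2. With probability $\min(1,k\,d(x_t,F)^2/\Lambda_t)$, add $x_t$ to $F$ with radius $\infty$.
> 3. *Restart* each $y\in F$ with $d(y,S)<\Gamma\rho_y$: set $\rho_y\leftarrow d(y,S)/(2\Gamma)$ and $N_y,N'_y\leftarrow0$.
> 4. For each $y\in F$ with $d(x_t,y)\le\rho_y$:
>    - Increase $N_y$ by one. If $x_t$ and $y$ lie in the same cell, also increase $N'_y$ by one.
>    - $y$ *fires globally* if $N_y\rho_y^2\ge\Lambda_t/(\kappa+1)$.
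>    - Otherwise, $y$ *fires locally* if $N_y'$ was just increased and $N'_y\rho_y^2\ge\Lambda_t/k+Q$, with $Q$ taken from that cell.
> 5. If some marker fires, select $x_t$. Choose one such marker $y$, and let $w$ be the count that made it fire. If $w\ge2$, open a ticket with ball $B(x_t,4\rho_y)$ and a countdown drawn uniformly from $\{1,\dots,w\}$.

**Direct Sampling** Algorithm 2 needs neither markers nor tickets.

> **Algorithm 2: EagerCluster.** Let $\eta$ be $\varepsilon$ times a small absolute constant. Set $g=2$, and in each phase set $H=256t_0^2/\eta^3$ and $f=\eta^4\Theta/\kappa$ (infinite if $\kappa=0$). Select $x_t$ with probability
> $$\min\big(1,\ d(x_t,S)^2/f+\pi_t\big).$$
> Here $\pi_t=\eta^{-4}/W$ if $d(x_t,z_G)\le R_G/2$ for an isolated group $G$, with $W$ taken from its cell. Otherwise $\pi_t=0$.

## 4. Proof of Theorem 1

In Sections 4 and 5 we condition on a run of the summary for which the bound of Proposition 6 holds. Phases and cells are then fixed, and $\Lambda_t\le\beta\mathcal L_k(X_t)$.

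A ticket consists of two numbers attached to a center. Appendix B shows that with probability at least $0.99$, we have $|F|=O(k\log k\log t)$ at all times. Refusing markers beyond this limit makes the memory bound unconditional, and changes the run with probability at most $0.01$. We analyze the algorithm without the limit.

### 4.1. Matching Centers to Cells

The first lemma holds for both algorithms. It says that a good solution has only $O(\kappa)$ centers that are free to move. Let $S_0$ be the set of centers at the start of the phase.

**Lemma 7** *Fix a phase.*

*(a) Its past can be served by at most $k-\kappa/2$ centers at cost at most $37kH\Theta$.*

*(b) Let $T$ be a time in the phase, $|C|\le k$, $\theta\in(0,1]$, and $\max(\mathcal L(X_T,C),\Lambda_T)\le M\le\theta H\Theta/256$. Partition the points of the phase up to time $T$ into sets $U_c$ by nearest center $c\in C$. Then all but at most $2\kappa$ centers $c$ can be matched to distinct isolated groups $G=G(c)$, so that $\sum_c\mathcal L(G(c),c)\le5M$ and each matched $c$ has the following properties.*

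- *We have $d(c,z_G)\le R_G/8$, and all points of the phase up to time $T$ in the cell of $G$ belong to $U_c$.*
- *If $|U_c|\le\theta n_G$ ($c$ is "small"), then $\mathcal L(U_c,S_0)\le2\mathcal L(U_c,c)+4\theta(\mathcal L(G,c)+\mathcal L(G,S_0))$.*
- *Otherwise ($c$ is "large"), $M/|U_c|\le(R_G/16)^2$.*

**Proof** (a) Two-color a minimum spanning tree of the means. Every mean then has a nearest neighbor of the opposite color. One color contains at least half of the non-isolated groups. Reassign each of these to that neighbor, at extra cost at most $n_G(6R_G)^2=36H\Theta$.

(b) By (1), $\sum_Gn_Gd(z_G,C)^2\le4M$. So each isolated group has a center within $R_G/8$ of its mean. Match the two if that center is the only one in $B(z_G,3R_G)$. These $k-\kappa$ balls are disjoint, so at most $\kappa$ of them contain a second center, and at least $k-2\kappa$ centers are matched.

A point of the cell is within $9R_G/8$ of the matched center and farther than $2R_G$ from all others. The bound $5M$ follows from $\mathcal L(G,c)=\mathcal L(G)+n_Gd(z_G,c)^2$. For small $c$, apply the second inequality of (1) to $U_c$ and the first to $G$. For large $c$, use the definition of $R_G$. ∎

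### 4.2. Bounding the Approximation Factor

**Proposition 8** *Algorithm 1 satisfies $\mathbb E\,\mathcal L(X,S)=O(\Gamma^2)\mathcal L_k(X)$.*

**Proof** Let $T$ be the last time of a phase and $M=\Lambda_T$. Apply Lemma 7(b) with $\theta=1/8$ and an optimal solution $C$ for $X_T$. Fix $c\in C$ with $m=|U_c|>0$, and put $r^2=2\mathcal L(U_c,c)/m$. The *core* $U_c\cap B(c,r)$ has $q\ge m/2$ points.

Let $y$ be the marker nearest to $c$ after step 2 for the $\lceil q/2\rceil$-th core point. By Lemma 5, $d(y,c)\le r+\Delta$ with $\mathbb E[m\Delta^2]\le4M/k$. Let $D=d(y,S)$ at time $T$, and put $\lambda=M/(\kappa+1)$. Throughout the phase $\rho_y\ge D/(2\Gamma)$, and each restart at least halves $\rho_y$.

Suppose $D>2\Gamma(2r+\Delta)$. Then $y$ counts each of the last $\lceil q/2\rceil$ core points. None of them is selected, as that would give $D\le2r+\Delta$. Hence fewer than $\lambda/\rho^2$ of them are counted while the radius equals $\rho$. Summing over the radii gives $m/4\le\frac43\lambda(2\Gamma/D)^2$.

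In either case $mD^2=O(\Gamma^2)(mr^2+m\Delta^2+\lambda)$, and so at time $T$,
$$\mathcal L(U_c,S)=O(\Gamma^2)\big(\mathcal L(U_c,c)+m\Delta^2+\lambda\big).\tag{2}$$
The at most $2\kappa$ unmatched centers therefore contribute $O(\Gamma^2M)$ in expectation.

If $c$ is large, its core lies in $B(z_G,R_G/4)$. The marker $y$ lies in the cell unless $\Delta>R_G/2$, which has probability at most $1/k$ by Markov's inequality. When $y$ lies in the cell, the same argument applies to the counter $N'_y$. It gives (2) with $\lambda=M/k+\mathcal L(G,c)+\mathcal L(U_c,c)$. So large centers also contribute $O(\Gamma^2M)$ in total. Small centers contribute $O(M)+\frac12\mathcal L(P,S_0)$.

Let $E_j$ be the expected total cost at the end of phase $j$, and let $M_j$ be that phase's value of $M$. We have shown $E_j\le\frac32E_{j-1}+O(\Gamma^2M_j)$. The $M_j$ increase and satisfy $M_{j+2}\ge4M_j$, so $E_j=O(\Gamma^2M_j)$. ∎

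### 4.3. Bounding the Center Complexity

We build a forcing sequence out of the algorithm's own run. There are two obstacles. Points used early in the sequence must not be good centers for later ones, and each prefix must have a cheap solution with only $k$ centers.

**Firings:** Identify each firing chosen in step 5 with its time $b$. Let $y_b,\rho_b,w_b,\lambda_b$ be its marker, radius, count and threshold, and put $D_b=\Gamma\rho_b$. Let $A_b\subseteq B(y_b,\rho_b)$ be the $w_b$ counted points, which include $x_b$.

Just before step 5 we have $d(y_b,S)\ge D_b$, and at the marker's last restart we had $d(y_b,S)=2D_b$. Thresholds do not decrease within a phase, and a local firing has a threshold below the global one. Hence
$$w_b=\lceil\lambda_b/\rho_b^2\rceil,\qquad \Theta/(4k^2)\le\lambda_b\le\Theta.\tag{3}$$

Suppose $b$ opens a ticket whose ball receives at least $w_b$ later points, and let $O_b$ be the first $w_b$ of them. Fix a smallest ball containing more than half of $O_b$. Call $b$ *good* if the ticket selects a point of this ball. Firings for which $O_b$ is undefined are also called good. The set $O_b$ is determined before the countdown is drawn, so each firing is good with conditional probability at least $1/2$. From here through Lemma 12, the argument is deterministic.

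**The forest:** Define the *zone* $Z_b=B(y_b,D_b/4)$ and the smaller ball $I_b=B(y_b,D_b/16)$. The parent of $b$ is the latest firing $a<b$ with $I_a\cap Z_b\ne\emptyset$, if one exists. Descendants are always meant to be proper.

**Lemma 9** *(a) If $b$ is a descendant of $a$, then $\rho_b\le\rho_a/11$, $Z_b\subseteq B(y_a,D_a/9)$, and all of $A_b$ arrives after time $a$.*

*(b) If $a<b$ and $Z_b$ meets $I_a$, then $b$ is a descendant of $a$.*

**Proof** (a) For a child $b$, we have $D_b\le d(y_b,x_a)\le D_b/4+D_a/16+\rho_a$. So $D_b\le D_a/11$ and $Z_b\subseteq B(y_a,D_a/16+D_a/22)$. Induction extends both claims to all descendants. Before $x_a$ was selected, $d(y_b,S)\ge8D_a/9>2D_b$. So the last restart before firing $b$ came after time $a$.

(b) Use induction on $b$. The parent $a'$ of $b$ satisfies $a'\ge a$. If $a'>a$, then $Z_{a'}\supseteq Z_b$ meets $I_a$. ∎

**Pairs:** Fix a phase. Let $V$ be its good firings, viewed as a forest under the descendant relation. Call $b\in V$ *simple* if it has at most one child in $V$. At least half of the nodes of any forest have at most one child. A simple $b$ is *inner* if it has a child in $V$ whose zone meets $B(y_b,D_b/128)$, and *outer* otherwise.

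A *pair* is $(b,\ell)$, where either $b$ is outer and $\ell=b$, or $b$ is inner and $\ell\in V$ is a descendant of $b$. It will combine the mass of $\ell$ with the empty space around $b$. We define:

- its *ball*, $E=B(y_\ell,D_b/128)$;
- its *value*, $w_\ell\rho_b^2$;
- its *level*, the largest $u\in\{\Theta,\Theta/2,\Theta/4,\dots\}$ not exceeding the value.

For inner $b$, the point $y_\ell$ lies in the child's zone, which has diameter at most $D_b/22$. Since $\frac2{128}+\frac1{22}<\frac1{16}$, every pair has $E\subseteq I_b$. By (3), $u\ge\Theta/(8k^2)$, so there are $O(\log k)$ levels. Also by (3),
$$w_\ell\rho_\ell^2\le2u\quad\text{whenever } w_\ell\ge2\text{ or }u<\Theta.\tag{4}$$

We use two kinds of sets of pairs, both with distinct first entries.

- In a *batch*, all pairs have the same level, and for pairs $(b,\ell),(b',\ell')$ with $b<b'$, the zone $Z_{b'}$ misses the ball of $(b,\ell)$. In particular the balls are disjoint.
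- In a *series*, all pairs have level $\Theta$. Whenever $b'$ is a descendant of $b$, it is also a descendant of $\ell$, and $w_{b'}\ge w_\ell$.

**Lemma 10** *Each phase has a batch or a series with $\Omega(|V|/\log k)$ pairs.*

**Proof** Pair each outer node with itself. Pair each inner node with a descendant in $V$ of largest count. Call an inner node *big* if its pair has level $\Theta$.

The pairs of non-big nodes with a given level $u$ form a batch. To see this, let $b<b'$ be two such nodes.

- If $b'$ is not a descendant of $b$, then $Z_{b'}$ misses $I_b\supseteq E$ by Lemma 9(b).
- If $b'$ is a descendant and $b$ is outer, then $Z_{b'}$ lies in the zone of the child of $b$, which misses $E$.
- If $b'$ is a descendant and $b$ is inner, then the value of $b'$ is at most $1/121$ times that of $b$. The latter is below $2u$, so this case cannot occur.

It remains to treat the forest of big nodes. Say it has $N$ nodes and $p$ leaves. The pairs of the leaves form a batch, by Lemma 9(b). The forest splits into at most $2p$ vertical paths in which every node but the lowest has exactly one child. Let $h=\lceil\log_{121}(4k^2)\rceil$. From these paths cut at least $N/(2h+1)-2p$ disjoint pieces of $2h+1$ consecutive nodes.

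In each piece, pair the top node $b$ with the middle node $\ell$. The value is at least $121^h\lambda_\ell\ge\Theta$. If the top $b'$ of another piece is a descendant of $b$, it lies more than $h$ generations below $\ell$, and (3) gives $w_{b'}\ge w_\ell$. So these pairs form a series. Either the leaves or the series give at least $N/(6h+3)$ pairs. ∎

**Blocks:** Let $q\ge2$ be an absolute constant, fixed below. *Keep* the phases in the residue class modulo $q$ that has the most good firings. In each, take the pairs given by Lemma 10. The next lemma removes the first obstacle.

**Lemma 11** *We can retain a constant fraction of these pairs and give each a block $Y$ such that:*

1. *$Y=A_\ell$ or $Y\subseteq O_\ell$. Moreover $|Y|\ge w_\ell/2$ and $Y\subseteq B(y_\ell,5\rho_\ell)\subseteq B(y_\ell,D_b/256)$.*
2. *$Y$ misses $Z_{b'}$ for every retained pair $(b',\ell')$ with $b'>b$.*
3. *In each kept phase, the retained pairs form either a batch, or a series whose blocks arrive within that phase.*

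**Proof** Any two of the pairs satisfy the following.

(P) If $b'$ is a descendant of $b$, then $\ell<b'$. If in addition $Z_{b'}$ meets $B(y_\ell,\rho_\ell)$, then $w_{b'}\ge w_\ell$.

Within a series this is the definition. In the batches of Lemma 10, such a $b$ is outer, so $\ell=b$ and $Z_{b'}$ misses $E$. For different kept phases, $\lambda_{b'}\ge\lambda_\ell$ by (3), and the additional hypothesis gives $\rho_{b'}\le\rho_\ell$ by Lemma 9.

Say that $(b',\ell')$ is *below* $(b,\ell)$ if $b'$ is a descendant of $\ell$. This relation is transitive. Two pairs above a common pair lie on one root path, so they are comparable by (P). The pairs therefore form a forest. Retain those with at most one child in it, which is at least half.

For a retained pair, let $(b',\ell')$ be its child, if any. Put $Y=A_\ell$ if there is no child, if $w_\ell=1$, or if $Z_{b'}$ misses $B(y_\ell,\rho_\ell)$.

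Otherwise $D_{b'}\le d(y_{b'},x_\ell)\le D_{b'}/4+2\rho_\ell$. So $Z_{b'}$ has diameter at most $4\rho_\ell/3$ and lies in the ticket ball of $\ell$. By (P) and Lemma 9(a), $A_{b'}$ supplies at least $w_\ell$ arrivals in that ball after time $\ell$. Hence $O_\ell$ is complete, and the ticket has made its selection, before step 5 at time $b'$.

Suppose $Z_{b'}$ contained more than half of $O_\ell$. Then the smallest ball fixed for $O_\ell$ would meet $Z_{b'}$ and have radius at most $D_{b'}/4$. Since $\ell$ is good, a selected center would lie within $3D_{b'}/4$ of $y_{b'}$, contradicting $d(y_{b'},S)\ge D_{b'}$. So $Y=O_\ell\setminus Z_{b'}$ satisfies part 1.

For part 2, take any pair with first entry $b''>b$.

- If $b''$ is not a descendant of $b$, its zone misses $I_b\supseteq Y$.
- If it is a descendant of $b$ but not of $\ell$, then $\ell<b''$ by (P), so its zone misses $I_\ell\supseteq Y$.
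- Otherwise $Z_{b''}\subseteq Z_{b'}$, which misses $Y$ by construction. When $w_\ell=1$ this holds because $Y=\{x_\ell\}$ was already selected.

For part 3, call a pair of a series *late* if its block contains a point of a later phase. Its child then belongs to a later phase, and so does every pair below it. By the definition of a series and Lemma 9(b), the late pairs of a series form a batch. Retain the late pairs or the others, whichever are more numerous. ∎

Discarding at most half again, we may assume that in each batch the firings $\ell$ are all global or all local. We now remove the second obstacle. When there is no room for a batch among the $k$ centers, we show that many earlier clusters are about to merge, and charge the batch to them.

**Lemma 12** *If $c_0$ is large enough, the number of retained pairs is $O(\mathrm{Forced}_{\alpha,k}(X))$.*

**Proof** We go through the kept phases in order and *use* some of their blocks. The *proxy* of a pair is its block if it belongs to a series, and $A_\ell$ if it belongs to a batch. Proxies are disjoint and lie in their own phases.

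Each point of $O_\ell$ can be matched to a distinct point of $A_\ell$ within distance $6\rho_\ell$. So by (4), a block $Y$ in a batch of level $u$ satisfies, for all $C$,
$$\mathcal L(Y,C)\le2\mathcal L(A_\ell,C)+144u.\tag{5}$$
A batch of $m$ pairs has $mu\le(k+1)\Theta$. Indeed, at least $m-k$ of its balls avoid the optimal centers at the end of the phase, and each corresponding $A_\ell$ costs at least $u$.

Consider a kept phase with cap $\Theta$. Let $\Theta^-$ be the previous kept cap, or $0$ if there is none. Let $Y^{\rm old}$ and $\hat Y\subseteq P$ be the unions of the blocks and of the proxies used so far. Put $K=c_1k$ for a large absolute constant $c_1$. Then for all $C$,
$$\mathcal L(Y^{\rm old},C)\le2\mathcal L(\hat Y,C)+K\Theta^-.\tag{6}$$
Since $\Theta\ge(2k)^q\Theta^-$, we can fix $q$ so that $K\Theta^-\le\Theta/(8k^2)\le u$ for every level $u$.

Let $a$ and $a^*$ be the fewest centers that serve $\hat Y$ at cost at most $K\Theta^-$ and $K\Theta/2$, respectively. Then $a^*\le a\le k$.

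**Claim:** If the phase has $m$ retained pairs, of level $u$, we can use $m'$ of them so that $m'+a-a^*\ge m/2$ and, when $m'\ge1$,
$$\mathcal L_k(\hat Y\cup\text{their proxies})=O(m'u).\tag{7}$$

If $u=\Theta$, use all pairs. Then (7) holds because the optimal cost at the end of the phase is at most $\Theta$. So assume we have a batch with $u<\Theta$. By (3) and (4), all its thresholds $\lambda_\ell$ are at most $2u$.

The claim holds whenever $a^*\le k-m/2$. In that case use $m'=\min(m,k-a)$ pairs and give each proxy its own center. The cost is at most $u+2m'u$ by (4).

*Global firings.* Let $t$ be the latest $\ell$ in the batch. Then $\mathcal L_k(X_t)\le\Lambda_t\le2(\kappa+1)u$. If $m\ge\kappa$, use all pairs. If $m<\kappa$, Lemma 7(a) gives $a^*\le k-m/2$.

*Local firings.* For the $i$-th pair, let $G_i$ be the group of its cell, and let $c_i$ be the mean of the cell's contents at time $\ell_i$. These contents have cost at most $2u$, so $\mathcal L(G_i\cup A_{\ell_i},c_i)\le2u$.

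The $G_i$ are distinct, so $m\le k$. For if two pairs shared a cell, the later mean $c$ would satisfy $\mathcal L(A_\ell,c)\le2u\le2w_\ell\rho_b^2$ for both. Then $d(c,y_\ell)\le3\rho_b$ for both, and $c$ would lie in two disjoint balls.

Partition $\hat Y$ into $a$ parts of total cost at most $u$. If $J'$ contains at least half of a part $J$, and $C'$ is any set, then (1) shows that one point of $C'$ serves all of $J$ at cost at most $5\mathcal L(J)+4\mathcal L(J',C')$. Call a part *movable* if at least half of it lies in $\bigcup_iG_i$. Each movable part can thus be assigned to a single $c_i$, at total cost at most $5u+8mu$. Let $m_1$ be the number of indices $i$ that receive a part.

If $m_1\ge m/2$, use these $m_1$ pairs. Their points $c_i$ and the means of the non-movable parts are at most $a$ centers, and they give (7).

If $m_1<m/2$, assign the non-movable parts to the means of the at most $k-m$ other groups. This costs at most $5u+4\Theta$. Hence $a^*\le k-m+m_1\le k-m/2$. This proves the claim.

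**Counting used blocks.** Let $a^+$ be the fewest centers that serve the updated $\hat Y$ at cost at most $K\Theta$. This is the value of $a$ at the next kept phase. We have $a^+\le a^*+m'$. This is immediate if $m'\ge k$. Otherwise give each new proxy its own center, at cost $O(\Theta)$ each by (4).

Combining this with the claim gives $2m'+a-a^+\ge m/2$. Since $a$ starts at zero, summing over phases gives $\sum m'\ge\frac14\sum m$.

**The forcing sequence.** Order the phases by time. The $m'\ge1$ used blocks of a batch form one set $Y_j$, with $m_j=\lceil m'/2\rceil$. The blocks of a series form separate sets, ordered by $b$, each with $m_j=1$.

By Lemma 11 and the disjointness of the balls in a batch, the ball $E$ of a block in $Y_j$ contains no other point of $Y_{\le j}$. So if the block contains no center, it costs at least
$$\tfrac12w_\ell(D_b/256)^2\ge2^{-17}\Gamma^2u.$$
With fewer than $m_j$ centers from $Y_j$, at least $m_j$ of its blocks contain no center. On the other hand, $\mathcal L_k(Y_{\le j})=O(m_ju)$ by (5), (6) and (7), with a constant independent of $\Gamma$. Since $\Gamma^2=c_0^2\alpha$, Definition 3 holds for large $c_0$. Finally, $\sum_jm_j\ge\frac18\sum m$. ∎

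**Putting it all together:** By Lemmas 10 to 12, every run has $O(\log k)\,\mathrm{Forced}_{\alpha,k}(X)$ good firings. The expected number of firings is at most twice the expected number of good ones, and each firing accounts for at most two centers. Apply Markov's inequality to $|S|$ and to Proposition 8, each with failure probability $0.01$. A union bound with the events for the summary and the marker limit proves Theorem 1. ∎

## 5. Proof of Theorem 2

Algorithm 2 stores only the summary and the cells, which gives the memory bound.

### 5.1. Bounding the Approximation Factor

**Lemma 13** *Let $U$ be the points of a phase ending at time $T$. Let $|C|\le k$ and $\max(\mathcal L(X_T,C),\Theta)\le M\le\Theta/\eta$. Then at time $T$,*
$$\mathcal L(U,S)\le(2+3\eta)\mathcal L(U,C)+\xi,$$
*where $\xi\ge0$ and $\mathbb E[\xi\mid S_0]=O(\eta^2)(M+\mathcal L(P,S_0))$.*

**Proof** Apply Lemma 7(b) with $\theta=\eta^2$. This already handles small centers. For any other $c$, let $U_c$ have size $m\ge1$ and mean $\mu$. Its *core* consists of its points within $r=\sqrt{(1+\eta)\mathcal L(U_c)/m}$ of $\mu$. By Markov's inequality the core has at least $\eta m/2$ points.

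*Unmatched centers.* Lemma 5 gives $d(\mu,S)\le r+\Delta$ with $\mathbb E[m\Delta^2]\le2f/\eta$. Therefore
$$\mathcal L(U_c,S)\le\mathcal L(U_c)+m(r+\Delta)^2\le(2+3\eta)\mathcal L(U_c)+2m\Delta^2/\eta.$$
Over at most $2\kappa$ centers, the last term has total expectation at most $8\eta^2\Theta$.

*Large centers.* Both $d(\mu,c)$ and $r/\sqrt2$ are at most $\sqrt{M/m}\le R_G/16$, so the core lies in $B(z_G,R_G/2)$. Also $W\le n_G+m\le2m/\theta$. Hence a core point is selected except with probability $e^{-1/(4\eta)}=O(\eta^2)$. In that case $\mathcal L(U_c,S)\le(2+\eta)\mathcal L(U_c)$.

To bound the cost otherwise, let $\Psi=\mathcal L(G,c)+\mathcal L(U_c,c)+\mathcal L(G,S_0)$. If $\Psi=0$ the cost is zero. If not, we claim that for $v\ge14$,
$$\Pr[m\,d(c,S)^2>v\Psi]\le(7/v)^{\eta^{-4}}.\tag{8}$$
The event requires $d(c,S_0)^2>v\Psi/m$, which gives $n_G\le2m/v$ by (1). At most $m/v$ points of $U_c$ are farther than $\sqrt{v\Psi/m}$ from $c$. At most $16M/R_G^2\le n_G$ are farther than $R_G/4$. So $h\le3m/v$ points are of either kind, and the event requires all others to be rejected.

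The $i$-th point of $U_c$ sees $W\le n_G+i$. So the values $\pi_t$ of those other points sum to at least
$$\eta^{-4}\sum_{i=h+1}^m\frac1{n_G+i}\ge\eta^{-4}\ln\frac m{2n_G+h}\ge\eta^{-4}\ln\frac v7.$$
This proves (8). Integrating (8) and using (1), the event that no core point is selected contributes $O(\eta^2\Psi)$ in expectation. The values $\Psi$ sum to at most $6M+\mathcal L(P,S_0)$. ∎

First apply Lemma 13 with $M=\Theta$ and $C$ optimal for $X_T$. Caps at least double, so for small $\eta$, induction gives
$$\mathbb E\,\mathcal L(X_T,S)=O(\Theta)\quad\text{at the end } T \text{ of every phase.}\tag{9}$$
Let $L^*=\mathcal L_k(X)$. By (9), the points of all phases with $\Theta<\eta L^*$ have expected total cost $O(\eta L^*)$.

For the other phases, apply Lemma 13 with $M=\Theta/\eta$ and $C$ optimal for $X$. Each has $\mathbb E\xi=O(\eta\Theta)$, and the caps sum to at most $4\beta L^*$. Thus $\mathcal L(X,S)\le(2+3\eta)L^*+\xi'$, where $\xi'\ge0$ and $\mathbb E\xi'=O(\eta L^*)$. By Markov's inequality, part 1 of Theorem 2 holds with conditional probability at least $0.99$.

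### 5.2. Bounding the Center Complexity

We may assume that some phase exists, so $k\le\mathrm{Lower}_{\alpha,k}(X)$ and $k<n$. Constants in this section depend on $\eta$. Put $\mathcal B=\log(\alpha n)\,\mathrm{Lower}_{\alpha,k}(X)$.

**Lemma 14** *Let $X^1\subseteq\dots\subseteq X^r\subseteq X$. Suppose $X^e$ contains $b_e\le k$ points at pairwise distances greater than $\delta_e$, and is covered by $a_e$ sets of diameter at most $\Delta_e$. If $\delta_{e+1}\ge3\sqrt{\alpha n}\,\Delta_e$ for all $e<r$, then $\sum_e(b_e-a_e)\le\mathrm{Lower}_{\alpha,k}(X)$.*

**Proof** Put $a_0=\Delta_0=0$, and build a sequence in stages. At stage $e$, partition the current sequence into at most $a_{e-1}$ parts of diameter at most $\Delta_{e-1}$. No part is within $\delta_e/3$ of two of the $b_e$ separated points.

So while there are fewer than $b_e$ parts, one of those points is farther than $\delta_e/3\ge\sqrt{\alpha n}\,\Delta_{e-1}$ from the whole sequence. There are at most $k-1$ parts at that moment, so the definition of $\mathrm{Lower}_{\alpha,k}$ lets us append this point. Make it a new part. Stage $e$ appends at least $b_e-a_{e-1}$ points. ∎

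As a first consequence, with $j$ indexing phases,
$$\sum_j\kappa_j=O(\mathcal B).\tag{10}$$
Indeed, for $j\ge2$ the past of phase $j$ has optimal cost at least $\Theta_{j-1}/(2\beta)$. So it contains $k$ points at pairwise distances greater than $\sqrt{\Theta_{j-1}/(4\beta n)}$. By Lemma 7(a), it is covered by at most $k-\kappa_j/2$ sets of diameter $O(n^2\sqrt{\Theta_j})$. Apply Lemma 14 to each residue class of $j$ modulo a suitable $O(\log(\alpha n))$, and use $\kappa_1\le k$.

**Scores:** Let $d_w(x_t)$ be the distance from $x_t$ to its $w$-th nearest point in $X_{t-1}$, or $\infty$ if $t\le w$. From now on $w$ ranges over $1,4,16,\dots$. Define
$$\sigma(x,v)=\sum_w\frac1w\,\mathbf 1\big[w\,d_w(x)^2>v\big],\qquad v_j=\min(f_j/100,\ H_j\Theta_j/2).$$
If phase $j$ starts at time $t_j$, then $\Theta_j/v_j=O(\kappa_j+t_j^{-2})$.

**Lemma 15** *The expected number of selections in phase $j$ is $O(\kappa_j+\sum_x\sigma(x,v_j))$, where $x$ ranges over the phase.*

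**Proof** *The term $\pi_t$.* Suppose $d(x,z_G)\le R_G/2$. A point of another group that lies in the cell is at least $5R_G$ from its own mean, so there are at most $n_G$ such points. Hence fewer than $2W$ earlier points lie within $R_G/2$ of $x$. For the $w\in[2W,8W)$ we get $w\,d_w(x)^2>H\Theta/2$. So $1/W\le8\sigma(x,v_j)$.

*The distance term.* Assume $f<\infty$, condition on $S_0$, and put $r_w=\sqrt{f/w}$. Call $x$ *$w$-unprotected* if $d(x,S_0)>2r_w$ and fewer than $w$ earlier points of the phase lie within $r_w$ of $x$. If $x$ is not $w$-unprotected, then on arrival $\mathbb E\,d(x,S)^2\le4f/w$, either directly or by Lemma 5.

Let $w$ be the smallest value at which $x$ is unprotected. Applying this bound at $w/4$ when $w>1$ gives $\mathbb E\min(1,d(x,S)^2/f)\le16/w$. If there is no such $w$, then $d(x,S_0)=0$. So it suffices to bound $\sum_w\frac1w\#\{w\text{-unprotected points}\}$.

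Fix $w$ and write $r=r_w$. Points with $d_w(x)>r/10$ are paid for by $\sigma(x,v_j)$. For each other unprotected $x$, let $h(x)=|P\cap B(x,r/10)|$. Repeatedly choose a remaining such point $p$ with largest $h(p)$, and remove all remaining ones within $r/5$ of it.

Suppose $s$ points are removed in one step. The earliest has at least $w-h(p)$ earlier points of the phase within $r/10$. These, and the $s-1$ removed points other than the latest, all lie within $r$ of the latest. So $w-h(p)+s-1<w$, that is, $s\le h(p)$.

The balls $B(p,r/10)$ are disjoint and farther than $r$ from $S_0$. So the number of removed points is at most $\#\{y\in P:d(y,S_0)^2>f/w\}$. Multiplying by $1/w$ and summing gives at most $\frac43\mathcal L(P,S_0)/f$. Its expectation is $O(\kappa_j)$ by (9). ∎

**Lemma 16** *We have $\sum_j\sum_{x\text{ in phase }j}\sigma(x,v_j)=O(\mathcal B)$.*

**Proof** Terms with $d_w(x)=\infty$ contribute $\sum_w\min(n,w)/w=O(\log n)$. For the rest, let $v$ range over all integer powers of 4. Let $X^v$ be the prefix ending with the last phase $j$ that has $v_j\le4v$, or the empty set if there is none. Write $r=\sqrt{v/w}$, and call $x\in X^v$ *$(v,w)$-critical* if $r<d_w(x)\le2r$. The remaining terms sum to at most
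$$\sum_v\sum_{w<n}\frac1w\,\#\{(v,w)\text{-critical points}\}.$$

Fix $v$ with $X^v\neq\emptyset$, and let $j$ be its last phase. Choose $C\subseteq X^v$ with $|C|\le k$ and $\mathcal L(X^v,C)\le2\Theta_j$, by taking the point nearest the mean in each optimal cluster.

Build nested nets $C_s$, for $s$ a power of 2, as follows. Let $C_s=C$ for tiny $s$, and let $C_s$ be a maximal subset of $C_{s/2}$ with pairwise distances greater than $s$. Every point of $C$ is within $2s$ of $C_s$.

Fix $w$. Call a point of $X^v$ *far* if it is farther than $r/4$ from $C_{r/16}$. It is then farther than $r/8$ from $C$. For $c\in C_{r/16}$, the $i$-th arrival in $B(c,r/4)$ can be critical only if $i\le w$. So that ball holds at most $w$ critical points.

Call $c$ *lonely* if no other point of $C_{r/16}$ is within $6r$ of it. The $h_c$ points of $X^v$ in $B(c,3r)\setminus B(c,r/4)$ are then far, and these annuli are disjoint. A critical $i$-th arrival in $B(c,r/4)$ must also satisfy $i-1+h_c\ge w$. So a lonely ball holds at most $h_c$ critical points.

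The non-lonely points that survive to $C_{16r}$ have distinct neighbors that do not survive. So at most $2(|C_{r/16}|-|C_{16r}|)$ points are non-lonely. Therefore
$$\frac1w\#\{\text{critical}\}\le\frac2w\,\#\Big\{x\in X^v:d(x,C)^2>\frac v{64w}\Big\}+2\big(|C_{r/16}|-|C_{16r}|\big).$$

Summed over $w<n$, the first term is $O(\Theta_j/v)$. Summed further over $v$, it is $O(\sum_j\Theta_j/v_j)=O(\mathcal B)$ by (10).

The second term telescopes over $w$ to at most $16(b_v-a_v)$. Here $b_v$ and $a_v$ are the sizes of the finest and coarsest nets that occur. The finest has pairwise distances greater than $\sqrt{v/n}/16$. The coarsest is $C_{16\sqrt v}$. Since $\Theta_j=O(kv)$, it covers $X^v$ by $a_v$ sets of diameter $O(\sqrt{kv})$. Apply Lemma 14 to each residue class of $\log_4v$ modulo a suitable $O(\log(\alpha n))$. This gives $\sum_v(b_v-a_v)=O(\mathcal B)$. ∎

**Putting it all together:** By (10) and Lemmas 15 and 16, $\mathbb E|S|=O(\mathcal B)$. Markov's inequality and a union bound complete the proof of Theorem 2. ∎

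## Appendix A. Lower bounds

**Proof of Proposition 4** In a sequence witnessing $\mathrm{Lower}_{\alpha,k}(X)$, we have $\mathcal L_k(\{y_1,\dots,y_i\})\le i\cdot\mathrm{diam}_{k-1}(\{y_1,\dots,y_{i-1}\})^2$. So its singletons form a forcing sequence with all $m_i=1$.

The second claim extends the argument of Bhattacharjee and Moshkovitz (2020). Present an optimal forcing sequence $Y_1,Y_2,\dots$, followed by the rest of $X$. The stream could end after $Y_j$. So with probability at least $0.95$, the algorithm selects at least $m_j$ points of $Y_j$.

The sum of $m_j$ over indices where this fails has expectation at most $0.05\sum_jm_j$. By Markov's inequality, at least $\frac12\sum_jm_j$ centers are selected with probability at least $0.9$. ∎

**Datasets with $\mathrm{Forced}=\mathrm{Lower}$.** Let $X$ consist of $n\ge k$ orthonormal vectors. Any $t\ge k$ of them have optimal cost $t-k$, and taking $s\ge1$ of them as centers costs $2(t-s)$. For $\alpha\ge2$, a forcing sequence must therefore satisfy $\sum_{i\le j}m_i\le|Y_{<j}|+m_j\le k$. Both parameters equal $k$, and Algorithm 1 takes $O(k\log k)$ centers for every $n$.

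On the same data, a factor $\alpha<2$ needs at least $(1-\alpha/2)n$ centers, although $\mathrm{Lower}_{\alpha,k}(X)=k$. So the factor 2 in Theorem 2 is optimal.

**Datasets with $\mathrm{Forced}=\Omega(\log n)\,\mathrm{Lower}$.** We use geometrically growing groups, as Moshkovitz (2019) does for $k=1$. Fix integers $m,q\ge1$ and $b=\lfloor4\alpha\rfloor+1$. For each scale $i\le m$ and round $l\le q$, take $k-1$ new orthonormal vectors, multiply them by $s_i$, and repeat each $b^l$ times. Then $n\le2mkb^q$. Choose $s_0=0$, $s_1=1$ and $s_i^2\ge ns_{i-1}^2$.

Present the rounds in lexicographic order of $(i,l)$. After round $(i,l)$, the origin and the $k-1$ newest locations give cost at most $2(k-1)b^{l-1}s_i^2$. With fewer than $\lceil(k-1)/2\rceil$ centers from that round, the cost exceeds $\frac12(k-1)b^ls_i^2$. Hence $\mathrm{Forced}_{\alpha,k}(X)\ge mq(k-1)/2\ge mqk/4$.

Once a sequence has $k$ locations of scale $i$, its $\mathrm{diam}_{k-1}$ is at least $\sqrt2s_i$. No further point of that scale can then be appended. So $\mathrm{Lower}_{\alpha,k}(X)\le mk$. For fixed $\alpha$ and $mk\le b^q$, the ratio of the two parameters is at least $q/4=\Omega(\log n)$. So the factor $\log n$ in Theorem 2 is optimal.

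## Appendix B. The streaming summary

The construction is essentially that of Charikar et al. (2003) and Braverman et al. (2011). We include a proof because we need it at all times, with no knowledge of $n$ or of the scale of the data.

**Lemma 17** *Consider a fixed sequence of items $x_i$ with positive integer weights $w_i$, total weight at most $N$, and optimal $k$-means cost $L$. Suppose item $i$ is opened with conditional probability $q_i\le\min(1,w_id(x_i,F)^2/f)$, where $F$ is the set opened so far. For $\delta\le1/2$, with probability at least $1-\delta$, both $|F|$ and $\sum_iq_i$ are at most $O(k\log(N/\delta))+24L/f$.*

**Proof** Assign each item to a *ring*, given by its optimal center $c$ and the least $j\ge0$ with $d(x_i,c)^2\le2^jL/N$. There are $\nu=O(k\log(2N))$ rings.

If the ring of $x_i$ already has an open item, then $d(x_i,F)^2\le8d(x_i,c)^2+4L/N$. Such items contribute at most $12L/f$ to $\sum q_i$.

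At most $\nu$ of the other items are opened. Over these items, $\exp(\frac12\sum q_i-\#\text{opened})$ is a supermartingale. So they contribute at most $2\nu+2\ln(2/\delta)$, except with probability $\delta/2$.

Finally, $\exp(|F|-2\sum q_i)$ is a supermartingale. So $|F|\le2\sum q_i+\ln(2/\delta)$, except with probability $\delta/2$. ∎

**The number of markers.** Split the current phase up to time $t$ into $O(\log k)$ intervals on which $\Lambda$ varies by a factor of at most 2. On each, Lemma 17 applies with $L/f\le2k$. Take $\delta=1/(200t^3)$ and a union bound over intervals and times. This gives the limit stated at the start of Section 4.

**Proof of Proposition 6** Cut the stream into segments ending at times $N=2,4,16,256,\dots$, and summarize each separately. Within a segment, store locations with their multiplicities until $k+1$ distinct ones appear. Set $\Phi$ to half their least squared distance, which is at most the optimal cost. Let $M=c\,k\log N$ for a large constant $c$.

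Now proceed in rounds. A round opens items as in Lemma 17, with equality and $f=\Phi/M$. An item that is not opened adds its weight to the nearest open item. The round ends just before an item if $M$ items are open, or if that item would bring $\sum q_i$ above $M$.

We then multiply $\Phi$ by $10^4$. The next round processes the open items with their weights, then any unprocessed items, then new stream points. At most $M+1$ items are stored at once. With each we keep the size, mean and cost of the set of points it represents.

The weighted squared movement in a round is at most $f\sum q_i\le\Phi$. By Minkowski's inequality, the total squared displacement of the points is at most $\Phi/99^2$ at the start of the round, and $O(\Phi)$ during it.

Fix a time $t$, and let $L$ be the optimal cost of the segment up to $t$. Consider the first round with $\Phi\ge10^4L$, if it starts by time $t$, and condition on its start. Its items up to time $t$ have optimal cost at most $(\sqrt L+\sqrt\Phi/99)^2\le\Phi/1000$. By Lemma 17, this round lasts through time $t$ except with probability $1/(100N^2)$.

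A union bound shows that with probability at least $0.99$, we have $\Phi=O(L)$ at all times in all segments. The optimal costs of the segments sum to at most $\mathcal L_k(X_t)$. So we hold a partition of $X_t$ into $O(k\log n)$ sets of total cost $O(\mathcal L_k(X_t))$.

Finally, cluster the weighted means of these sets with a constant-factor approximation for $k$-means, such as that of Kanungo et al. (2004), and report the corresponding unions as the groups. By (1), the weighted means have optimal cost $O(\mathcal L_k(X_t))$. So the resulting $k$ groups also have total cost $O(\mathcal L_k(X_t))$. If $\mathcal L_k(X_t)=0$, every step is exact. ∎
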